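# A SUBADDITIVITY PROOF OF YUEN'S BOUND ON CHEEGER'S CONSTANT FOR MARKOV CHAINS ON BOUNDED CONVEX SUBSETS OF $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuen (1997) bounded Cheeger's constant from below for Markov chains on a bounded convex subset of $\mathbf R^n$, assuming that the invariant density is bounded above and the density of the stationary flow is bounded below on short steps. We prove the same bound from the subadditivity of one function of the step length. The proof looks at three collinear points and needs neither a system of paths nor a Jacobian computation.

**1. Introduction.** Cheeger's constant controls the spectral gap of a reversible Markov chain (Lawler and Sokal (1988)). On finite state spaces both can be estimated by joining pairs of states with paths (Jerrum and Sinclair (1989), Diaconis and Stroock (1991)). Yuen (1997) carried this method to bounded subsets of $\mathbf R^n$ and developed it further in Yuen (2000). Other approaches give finer information in their own settings, but need deeper input. This input is an isoperimetric inequality in Lovász and Simonovits (1993), Mathé and Novak (2007) and Andrieu et al. (2022), a Poincaré inequality for a diffusion in Andrieu and Power (2026), and spectral analysis in Diaconis et al. (2011).

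The main result of Yuen (1997), Theorem 2.1 below, concerns a convex set of diameter $D$ on which steps of length at most $D/b$ carry a definite amount of flow. The original proof joins each pair of points by a path of $b$ steps and sends the pair to the first step that crosses a given cut. It then covers the crossing pairs by the preimages under $b$ maps of $\mathbf R^{2n}$, and changes variables in each map using a $2n\times2n$ Jacobian. We replace these constructions by one observation: *the volume of the crossing pairs at distance at most $r$, divided by $r^n$, is subadditive in $r$.* At $r=D$ every crossing pair is counted, and the theorem follows.

The principle behind this observation is classical. It is the subadditivity of a modulus of continuity (DeVore and Lorentz (1993)), and for sets it appears as Matheron's inequality for the covariogram (see Galerne (2011)). Bourgain et al. (2001) and Ponce (2004) use it for nonlocal energies. The closest computation we know is in Remark 2.6 of Alicandro et al. (2020), where segments in a convex set are bisected at the cost of a factor $2^{n+p}$ for $p$-th power energies. Iterating that computation with $p=1$ would give Yuen's bound when $b$ is a power of $2$, and would lose a factor of up to $2^{n+1}$ otherwise. Our contribution is to split at an arbitrary point and normalize by $r^n$, which gives the exact bound for every $b$ in a few lines. We have not found this proof in the literature.

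Sections 1.1 and 1.2 fix the notation and recall the link with convergence rates. Section 2.1 contains the new proof. Section 2.2 recovers Yuen's two extensions to non-convex sets; the argument there is a trimmed version of the original one. Section 3 treats two examples.

1.1. *Notation.*

We write $\lambda$ for Lebesgue measure on $\mathbf R^n$ or $\mathbf R^{2n}$, and essential bounds refer to $\lambda$. Let $S\subset\mathbf R^n$ be bounded and measurable, with $\lambda(S)>0$. Consider a transition kernel on $S$ of the form

$$P(x,dy)=\alpha(x)\delta_x(dy)+p_x(y)\,dy,$$

with invariant probability measure $\pi(dx)=q(x)\,dx$, and put $Q=\operatorname{esssup}q$. For measurable $A\subset S$ we always write $B=S\setminus A$. Cheeger's constant is

$$k=\inf_{0<\pi(A)<1}\frac{\int_AP(x,B)\,\pi(dx)}{\pi(A)\pi(B)}.$$

The numerator is the *flow* from $A$ to $B$. The holding term contributes nothing to it, so it equals $\iint_{A\times B}q(x)p_x(y)\,dx\,dy$.

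1.2. *Convergence in $L^2$.*

Suppose that $P$ is reversible, and let $\lambda_1(P)$ be the top of its spectrum on the functions of mean zero in $L^2(\pi)$. Lawler and Sokal (1988) showed that $k^2/8\le1-\lambda_1(P)\le k$. On those functions the lazy chain $\tilde P=\frac12(I+P)$ therefore has spectrum in $[0,1-k^2/16]$. For an initial law $\mu$ with $d\mu/d\pi\in L^2(\pi)$, this gives

$$\|\mu\tilde P^t-\pi\|_2\le(1-k^2/16)^t\,\|\mu-\pi\|_2,\qquad t\in\mathbf N,$$

where the norm is that of the density in $L^2(\pi)$. This is the reason for bounding $k$ from below; it is not used in the proofs.

**2. Bounding Cheeger's Constant from Below.** We begin with the convex case, which is the main result.

2.1. *Convex sets.*

Let $S$ be convex, with diameter $D$. For $b\in\mathbf N$ put

$$g(b)=\operatorname{essinf}\{q(x)p_x(y):x,y\in S,\ 0<\|x-y\|\le D/b\}.$$

**Theorem 2.1** (Yuen (1997))**.** If $Q<\infty$ and $g(b)>0$, then

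$$k\ge\frac{g(b)}{Q^2b^{n+1}}.$$

**Proof.** Fix $A$ with $0<\pi(A)<1$. For $r>0$ let $f(r)=\lambda(C_r)$, where

$$C_r=\{(x,u):\|u\|\le1,\ x\in A,\ x+ru\in B\}.$$

Putting $y=x+ru$ for each fixed $x$, we get

$$r^nf(r)=\lambda\{(x,y)\in A\times B:\|x-y\|\le r\}.\tag{2.1}$$

Let $(x,u)\in C_{r+s}$, where $r,s>0$. By convexity, $x+ru$ lies in $S$. If it lies in $B$, then $(x,u)\in C_r$. If it lies in $A$, then $(x+ru,u)\in C_s$. For each fixed $u$, translation by $ru$ preserves volume, so

$$f(r+s)\le f(r)+f(s).\tag{2.2}$$

In particular, $f(D)\le bf(D/b)$. The set in (2.1) is all of $A\times B$ when $r=D$, and $q(x)p_x(y)\ge g(b)$ a.e. on it when $r=D/b$. Hence

$$\pi(A)\pi(B)\le Q^2D^nf(D)\le Q^2b^{n+1}\Big(\frac Db\Big)^nf\Big(\frac Db\Big)\le\frac{Q^2b^{n+1}}{g(b)}\iint_{A\times B}q(x)p_x(y)\,dx\,dy.\qquad\blacksquare$$

**Remarks.** 1. In the factor $b^{n+1}$, the power $b^n$ comes from the scaling in (2.1), and the remaining $b$ comes from (2.2). Example 3.1 shows that the exponent cannot be lowered.

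2. The proof uses only Tonelli's theorem and the behaviour of volume in $\mathbf R^n$ under translations and dilations. Reversibility is not needed. Any norm may be used, provided that $D$ and $g(b)$ are defined with the same norm.

2.2. *Non-convex sets with prescribed paths.*

Now drop convexity. In Yuen's extension, the paths and their volume distortion are part of the hypothesis, so they cannot be eliminated. The first-crossing map can still be dispensed with.

Fix $b\in\mathbf N$. For $x,y\in S$ let $\gamma_{xy}:\{0,\dots,b\}\to S$ satisfy $\gamma_{xy}(0)=x$ and $\gamma_{xy}(b)=y$. Put

$$G^i(x,y)=(\gamma_{xy}(i-1),\gamma_{xy}(i)),\qquad E=\bigcup_{i=1}^bG^i(S\times S),\qquad g_\gamma(b)=\operatorname*{essinf}_{(x,y)\in E}q(x)p_x(y).$$

We assume that $E$ is measurable and that there are constants $0<J_i<\infty$ such that, for every measurable $W\subset S\times S$, the set $\{G^i\in W\}\subset S\times S$ is measurable and

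$$\lambda\{G^i\in W\}\le J_i\,\lambda(W).\tag{2.3}$$

Yuen assumes that each $G^i$ extends to a bijection between open sets, whose inverse is $C^1$ and has a nonzero Jacobian of absolute value at most $J_i$. This implies our assumption, by the change of variables formula $\lambda(T(W))=\int_W|\det DT|$ for a $C^1$ diffeomorphism $T$ (Billingsley (1995), Theorem 17.2).

**Theorem 2.2** (Yuen (1997))**.** If (2.3) holds for $i=1,\dots,b$, $Q<\infty$ and $g_\gamma(b)>0$, then

$$k\ge\frac{g_\gamma(b)}{Q^2\sum_{i=1}^bJ_i}.$$

**Proof.** Fix $A$ and let $W=E\cap(A\times B)$. Every path from $A$ to $B$ has a step in $W$, so the sets $\{G^i\in W\}$ cover $A\times B$. By (2.3),

$$\pi(A)\pi(B)\le Q^2\lambda(W)\sum_{i=1}^bJ_i\le\frac{Q^2\sum_{i=1}^bJ_i}{g_\gamma(b)}\iint_{A\times B}q(x)p_x(y)\,dx\,dy.\qquad\blacksquare$$

Next let $\phi$ be a bijection from $S$ onto a convex subset of $\mathbf R^n$, and put $\Phi(x,y)=(\phi(x),\phi(y))$. Suppose that $\Phi$ and $\Phi^{-1}$ preserve measurability, and that for some $0<m\le M<\infty$,

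$$m\,\lambda(W)\le\lambda(\Phi(W))\le M\lambda(W)\quad\text{for all measurable }W\subset S\times S.\tag{2.4}$$

This is what Yuen's condition $m\le|J_\Phi|\le M$ gives through the change of variables formula, when $\phi$ is a $C^1$ diffeomorphism apart from null sets in its domain and range. Use the paths

$$\gamma_{xy}(i)=\phi^{-1}\Big(\frac{(b-i)\phi(x)+i\phi(y)}b\Big).$$

**Corollary 2.3** (Yuen (1997))**.** If (2.4) holds, $Q<\infty$ and $g_\gamma(b)>0$ for these paths, then

$$k\ge\frac{m\,g_\gamma(b)}{MQ^2b^{n+1}}.$$

**Proof.** We have $\Phi\circ G^i=L^i\circ\Phi$, where $L^i$ is the invertible linear map

$$L^i(x,x+bh)=(x+(i-1)h,\ x+ih).$$

This gives the measurability required in Theorem 2.2. The map $L^i$ translates the first point by an amount depending only on the difference of the two points, and divides that difference by $b$. So it divides volume by $b^n$. If $X=\{G^i\in W\}$, then $L^i(\Phi(X))\subset\Phi(W)$, and therefore

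$$m\,\lambda(X)\le\lambda(\Phi(X))\le b^n\lambda(\Phi(W))\le b^nM\lambda(W).$$

Theorem 2.2 now applies with $J_i=b^nM/m$. $\blacksquare$

**3. Examples.** The first example interprets the function $f$, and the second applies the proof of (2.2) outside the hypotheses of Theorem 2.1. We write $\omega_n$ for the volume of the Euclidean unit ball.

**Example 3.1.** *The ball walk.*

Let $S$ be bounded and convex. From $x$, propose a uniform point in the ball of radius $r$ about $x$, and move there if it lies in $S$. Then $\pi$ is uniform, and the flow from $A$ to $B$ is $f(r)/(\omega_n\lambda(S))$. Thus (2.2) says that the flow of the ball walk across any cut is subadditive in the radius. For $r=D/b$, Theorem 2.1 gives

$$k\ge\frac{\lambda(S)}{\omega_nD^nb}.$$

For $r=1$ and $2a\in\mathbf N$, this is $1/(4a)$ on $[-a,a]$ and $1/(8a)$ on the disc of radius $a$, as in Yuen (1997).

On the unit cube, take $A=\{x:x_1<\frac12\}$. If $(x,u)\in C_r$, then $\frac12-r\le x_1<\frac12$. So $f(r)\le\omega_nr$ and $k\le4r=4D/b$. For fixed $n$, the dependence on $b$ in Theorem 2.1 is therefore of the right order.

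**Example 3.2.** *Metropolis chains with a unimodal target.*

Let $q$ be a Borel probability density on $\mathbf R^n$ such that $q(z)\ge\min\{q(x),q(y)\}$ whenever $z$ lies on the segment $[x,y]$. Let $\nu$ be any symmetric probability measure on $\mathbf R^n$. The chain $P_r$ proposes $x+ru$ with $u\sim\nu$, and accepts with probability $\min\{1,q(x+ru)/q(x)\}$. Its flow from a Borel set $A$ to $B=\mathbf R^n\setminus A$ is

$$F(r)=\iint\chi_A(x)\chi_B(x+ru)\min\{q(x),q(x+ru)\}\,dx\,\nu(du).$$

Put $z=x+ru$ and $y=x+(r+s)u$. The weight $\min\{q(x),q(y)\}$ is at most both $\min\{q(x),q(z)\}$ and $\min\{q(z),q(y)\}$. Separating the cases $z\in B$ and $z\in A$, and translating by $ru$ in the second, gives $F(r+s)\le F(r)+F(s)$. Hence

$$k(P_{r/b})\ge k(P_r)/b,\qquad r>0,\ b\in\mathbf N.$$

Suppose in addition that $q\le Q$, that $q$ vanishes outside a convex set $S$ of diameter $D<\infty$, and that $\nu$ is uniform on the unit ball. Since $\min\{q(x),q(y)\}\ge q(x)q(y)/Q$, we have $F(D)\ge\pi(A)\pi(B)/(Q\omega_nD^n)$. It follows that

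$$k(P_{D/b})\ge\frac1{Q\,\omega_nD^nb}.$$

This holds even if $q$ tends to zero at the boundary of $S$, in which case $g(b)=0$. For instance, take $q(x)=(a-|x|)/a^2$ on $[-a,a]$ with $2a\in\mathbf N$. Then $k(P_1)\ge1/(8a)$.
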